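\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mes}{mes}

\begin{document}
\title{Pinsker's constant for the drift of an ergodic diffusion:\\
a short proof of adaptive efficiency}
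\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short self-contained proof of the theorem of Galtchouk and
Pergamenshchikov that their adaptive sequential drift estimator attains
Pinsker's constant in the global quadratic risk. The estimator and its tuning
conditions are unchanged. The original lower bound is false in some cases,
including smoothness one. We determine these cases exactly and prove the bound
in all others. On a larger class of drifts, both bounds hold without exception.
\end{abstract}

\section{Introduction}

This paper concerns the estimation, on an interval $[a,b]$, of the drift $S$ of
an ergodic diffusion
\begin{equation}\label{sde}
\mathrm{d}y_t=S(y_t)\dd t+\mathrm{d}w_t
\end{equation}
observed up to time $T$. Here $w$ is a standard Wiener process and $y_0$ is
fixed. Galtchouk and Pergamenshchikov constructed a sequential estimator
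$\hat S_*$ that does not use the smoothness of $S$ \cite{GP1}. They showed in
\cite{GP2} (see also \cite{GP3}) that its $\cL_2[a,b]$-risk is asymptotically
minimax over Sobolev balls, including the constant. Our purpose is to simplify
the proof.

Sharp constants of this kind go back to Pinsker \cite{Pi}, and their form under
a varying noise level appears in Golubev \cite{Go}. For diffusions, with a local
risk weighted by the squared invariant density, they are due to Dalalyan and
Kutoyants \cite{DK} and, in the adaptive case, to Dalalyan \cite{Da}. For the
global unweighted risk, the only method of proof we know is that of \cite{GP2}.
Its upper bound rests on the oracle inequality of \cite{GP1}, a concentration
inequality \cite{GP4}, and lemmas on discrete Fourier coefficients. Its lower
bound follows \cite{GP5}. The interval is cut into a growing number of blocks,
each carrying $\ln^4T$ tapered harmonics, and the effect of the prior mass
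outside the class is estimated separately. The same approach is taken for other
models in \cite{GP6,ABP}.

Our proof uses none of these results. It differs in three ways.
\begin{itemize}
\item There are no blocks. We perturb the drift by a single trigonometric
polynomial times a fixed function close to $q^{-1/2}$, where $q$ is the
invariant density. The Fisher information of the coefficients is then at most
$T$ times the identity. The loss is not diagonal in these coefficients, so we
apply the van Trees inequality to each value $S(x)$ and integrate in $x$.
\item A smooth cut-off places the whole prior inside the class, so the Bayes
risk bounds the minimax risk with no remainder.
\item In the upper bound, all discretisation errors are collected in one vector
of length $O(1/T)$, and the truncation is removed once, at the start. What
remains is a Gaussian vector, for which adaptation is a variance computation.
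\end{itemize}

Several ingredients are borrowed. The procedure, and the Gaussianity of its
stopped integrals, come from \cite{GP1,GP2}. The prior variances are Pinsker's.
The use of the van Trees inequality for minimax bounds is due to Gill and Levit
\cite{GL}, and for ellipsoids to Belitser and Levit \cite{BL}. The moment
argument for adaptation is a form of Li's argument for Mallows' criterion
\cite{Li}. Our one ergodic lemma is proved by the usual Poisson equation method,
as in \cite{GP4,Ku}. We have not seen the construction of
Section~\ref{lower} elsewhere. From stochastic calculus we need only textbook
facts \cite{RY}.

Section~\ref{main} states the results and Section~\ref{proc} describes the
estimator. The two bounds are proved in Sections~\ref{upper} and~\ref{lower}.
The Appendix proves the auxiliary statements. Its last part, which is not needed
for the two bounds, treats the cases where the original lower bound fails.

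\section{Main results}\label{main}

Put $d=b-a$. We write $\|\cdot\|$ for the norm of $\cL_2[a,b]$ and $|\cdot|$ for
the Euclidean norm. An estimator $\hat S_T$ is a measurable function of
$(y_t)_{t\le T}$, and its risk is $\cR(\hat S_T,S)=\E_S\|\hat S_T-S\|^2$.

For $L\ge1$, let $\Sigma_L$ be the convex set of Lipschitz functions on $\bbr$
that are continuously differentiable for $|x|\ge L$ and satisfy
\begin{equation}\label{sigma}
\begin{aligned}
&|S(x)|\le L,\quad |\dot S(x)|\le L &&\text{for almost all } |x|<L,\\
&-L\le\dot S(x)\le-1/L &&\text{for } |x|>L.
\end{aligned}
\end{equation}
Fix an integer $k\ge1$, a number $r>0$ and a known $k$ times differentiable
$S_0\in\Sigma_L$. Let $B^k_r$ be the set of functions $f$ that are $k$ times
differentiable on $[a,b]$, with
\[
f^{(i)}(a)=f^{(i)}(b)\quad(0\le i\le k),\qquad\sum_{i=0}^k\|f^{(i)}\|^2\le r.
\]
The class considered in \cite{GP2} (see Remark~\ref{misprint}) is
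\[
W^k_r=\{S\in\Sigma_L:\ S-S_0\in B^k_r\}.
\]
We also use the larger class $V^k_r$ of all Lipschitz functions $S$ with
$S-S_0\in B^k_r$ that agree outside $[a,b]$ with some member of $\Sigma_L$.

Throughout, $T$ is large. The positive constants $c,C$ and the terms $o(1)$ are
uniform in $S\in V^k_r$. By \eqref{sigma}, there is $x_*\ge1+|a|+|b|$ such that
every $S\in V^k_r$ satisfies
\begin{equation}\label{drift}
S(x)\sign x\le-1\quad\text{for }|x|\ge x_*,\qquad
\int_{-x_*}^{x_*}\dot S^2\dd x\le C.
\end{equation}
In particular $S$ has a zero in $[-x_*,x_*]$, so $|S|\le C$ there. Hence the
invariant density $q_S(x)\propto\exp\{2\int_0^xS\}$ satisfies
\begin{equation}\label{dens}
c\le q_S\le C,\qquad|\dot q_S|\le C\qquad\text{on }[-x_*,x_*].
\end{equation}
Pinsker's constant for this problem is
\[
\gamma(S)=\big((2k+1)r\big)^{\frac1{2k+1}}
\left(\frac{kJ(S)}{\pi(k+1)}\right)^{\frac{2k}{2k+1}},
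\qquad J(S)=\int_a^b\frac{\mathrm{d}x}{q_S(x)}.
\]
By \eqref{dens}, both $J(S)$ and $\gamma(S)$ lie between $c$ and $C$.

\begin{theorem}\label{thU}
For all $k\ge1$ and $r>0$, the estimator $\hat S_*$ of Section~\ref{proc}
satisfies
\[
\limsup_{T\to\infty}\,T^{\frac{2k}{2k+1}}
\sup_{S\in V^k_r}\frac{\cR(\hat S_*,S)}{\gamma(S)}\le1.
\]
The same bound therefore holds on $W^k_r$.
\end{theorem}

A lower bound on $W^k_r$ requires that \eqref{sigma} leave room for
perturbations. Call $x\in(a,b)\setminus\{\pm L\}$ \emph{free} if, for some
$S\in W^k_r$, the inequalities \eqref{sigma} at $x$ are strict. Consider the
condition
\begin{itemize}
\item[$\mathbf{C})$] $k\ge2$, and almost every point of $(a,b)$ is free.
\end{itemize}
For example, if $k\ge2$ and $S_0(x)=-x$, it holds for every $L>1$.

\begin{theorem}\label{thL}
Let $\cW=V^k_r$, or let $\cW=W^k_r$ and assume $\mathbf{C})$. Then
\begin{equation}\label{LB}
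\liminf_{T\to\infty}\,\inf_{\hat S_T}\,T^{\frac{2k}{2k+1}}
\sup_{S\in\cW}\frac{\cR(\hat S_T,S)}{\gamma(S)}\ge1.
\end{equation}
\end{theorem}

Theorem 2.2 of \cite{GP2} is stated without $\mathbf{C})$. The next proposition
shows that Theorem~\ref{thL} covers every case in which the bound on $W^k_r$ is
true.

\begin{proposition}\label{nec}
If $\mathbf{C})$ fails, then \eqref{LB} is false for $\cW=W^k_r$.
\end{proposition}

\begin{remark}\label{misprint}
The definition printed in \cite{GP2} has $S-S_0\in\Sigma_L$ in place of
$S\in\Sigma_L$. We take this for a misprint, since it excludes both the centre
$S_0$ and the perturbations used there for the lower bound. The literal class
also satisfies \eqref{drift}, so our proof of the upper bound applies to it
unchanged. If $k\ge2$ and $[a,b]\subset(-L,L)$, the proof of the lower bound
applies too: replace $S_0$ and $S_1$ in Section~\ref{lower} by $S_0+f_0$, where
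$f_0\in\Sigma_L$ vanishes on $[a,b]$.
\end{remark}

\section{Adaptive procedure}\label{proc}

We recall the estimator of \cite{GP1,GP2}. It depends on a time $t_0=t_0(T)$ and
a level $\epsilon_T$, subject to the following conditions.
\begin{itemize}
\item[$\mathbf{H}_1)$] $16\le t_0\le T/2$ and
$\sqrt2\,t_0^{-1/8}\le\epsilon_T\le1$.
\item[$\mathbf{H}_2)$] $T^\nu e^{-\delta\sqrt{t_0}}\to0$ for all $\nu,\delta>0$.
\item[$\mathbf{H}_3)$] $t_0\to\infty$, $\epsilon_T\to0$ and
$T\epsilon_T/t_0\to\infty$.
\end{itemize}
Let $n=2[(T-1)/2]+1$ and $h=d/(2n)$. For $1\le l\le n$, put $x_l=a+ld/n$,
$I_l=[x_l-h,x_l+h]$ and
\begin{gather*}
\hat q_l=\frac1{2ht_0}\int_0^{t_0}\one_{I_l}(y_s)\dd s,\qquad
H_l=h(T-t_0)\big(2\max\{\hat q_l,\epsilon_T\}-\epsilon_T^2\big),\\
\tau_l=\inf\Big\{t\ge t_0:\int_{t_0}^t\one_{I_l}(y_s)\dd s\ge H_l\Big\},\qquad
Y_l=\frac1{H_l}\int_{t_0}^{\tau_l}\one_{I_l}(y_s)\dd y_s.
\end{gather*}
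For the analysis we let \eqref{sde} run for all $t\ge0$. The estimator uses the
$Y_l$ only on the event $\Gamma=\{\max_l\tau_l\le T\}$.

Let $\phi_1=d^{-1/2}$, and let $\phi_{2i}$ and $\phi_{2i+1}$ be $\sqrt{2/d}$
times the cosine and the sine of $2\pi i(x-a)/d$. Since $n$ is odd,
$\phi_1,\dots,\phi_n$ are orthonormal for the norm
$\|g\|_n^2=(d/n)\sum_lg^2(x_l)$. For $j\le n$, set
\[
\hat\theta_j=\frac dn\sum_{l=1}^n\big(Y_l-S_0(x_l)\big)\phi_j(x_l),\qquad
v_j=\frac{d^2}{n^2}\sum_{l=1}^n\frac{\phi_j^2(x_l)}{H_l}.
\]
With $\varepsilon=1/\ln n$, let
$\cA=\{1,\dots,[\varepsilon^{-1/2}]\}\times
\{\varepsilon,2\varepsilon,\dots,[\varepsilon^{-2}]\varepsilon\}$.
For $\alpha=(\beta,t)\in\cA$, put
\[
\omega_\alpha=(A_\beta tn)^{\frac1{2\beta+1}},\qquad
A_\beta=\frac{d^{2\beta+1}(\beta+1)(2\beta+1)}{\pi^{2\beta}\beta},\qquad
j_0=\Big[\frac{\omega_\alpha}{\ln(n+2)}\Big]+1.
\]
The weights are $\lambda_\alpha(j)=1$ for $j\le j_0$ and
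$\lambda_\alpha(j)=(1-(j/\omega_\alpha)^\beta)_+$ for $j>j_0$. They define the
estimators
\[
\hat S_\alpha=S_0+\one_\Gamma\sum_{j=1}^n\lambda_\alpha(j)\hat\theta_j\phi_j.
\]
Finally, $\hat S_*=\hat S_{\hat\alpha}$, where $\hat\alpha$ minimises
$K(\lambda_\alpha)$ over $\cA$ and
\[
K(\lambda)=\sum_j(\lambda_j^2-2\lambda_j)\hat\theta_j^2+2\sum_j\lambda_jv_j
+\rho\,d\,v_1|\lambda|^2,\qquad\rho=\frac1{\ln T}.
\]

Let $\theta_j=\int_a^b(S-S_0)\phi_j$ and $\theta=(\theta_1,\dots,\theta_n)$.
Parseval's identity for the $k$-th derivative, with $2[j/2]\ge j-1$, gives
\begin{equation}\label{ell}
\sum_{j\ge1}\big(\pi(j-1)/d\big)^{2k}\theta_j^2\le r.
\end{equation}
Write $\E_0$ for the conditional expectation given
$\cF_{t_0}=\sigma(y_t:t\le t_0)$. The next proposition, proved in
Appendix~\ref{Agauss}, reduces the upper bound to a Gaussian problem.

\begin{proposition}\label{gauss}
Let $S\in V^k_r$. There are an event $G\in\cF_{t_0}$ with
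$\P_S(G^c\cup\Gamma^c)\le CT^{-2}$ and a decomposition
$\hat\theta=\theta+\zeta+\delta$ with $|\delta|\le C/T$ such that the following
hold.
\begin{itemize}
\item[\rm(i)] Given $\cF_{t_0}$, the vector $\zeta$ is centred Gaussian, and
$\E_0\zeta_j^2=v_j$.
\item[\rm(ii)] On $G$, the eigenvalues of its conditional covariance lie in
$[c/T,C/T]$, and $v_1=(1+o(1))J(S)/(d\,T)$.
\item[\rm(iii)] Put $X=\theta+\zeta$ and
$\Err(\lambda)=\sum_j(\lambda_jX_j-\theta_j)^2$. For any random $\alpha\in\cA$,
\[
\cR(\hat S_\alpha,S)\le\E_S\big[\Err(\lambda_\alpha)\one_G\big]+C/T.
\]
\end{itemize}
\end{proposition}

\section{Upper bound}\label{upper}

We work on $G$, conditionally on $\cF_{t_0}$. For fixed weights $\lambda$, put
\[
R(\lambda)=\E_0\Err(\lambda)=\sum_j(1-\lambda_j)^2\theta_j^2+\sum_j\lambda_j^2v_j.
\]

\subsection{Known smoothness}

Let $\omega=\omega(S)=(A_krT/J(S))^{1/(2k+1)}$. Substitution gives two
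identities, which serve for both bounds:
\begin{align}
\frac{J(S)\,\omega}{d\,T}\int_0^1u^k(1-u^k)\dd u
&=r\Big(\frac d{\pi\omega}\Big)^{2k},\label{id1}\\
\frac{J(S)\,\omega}{d\,T}\int_0^1(1-u^k)\dd u
&=\gamma(S)\,T^{-\frac{2k}{2k+1}}.\label{id2}
\end{align}
Let $\tilde\alpha=(k,\tilde t\,)\in\cA$, where $\tilde t$ is the grid point
nearest to $r/(d\,Tv_1)$. This choice is $\cF_{t_0}$-measurable.

\begin{theorem}\label{known}
On $G$, $\ R(\lambda_{\tilde\alpha})\le(1+o(1))\,\gamma(S)\,T^{-2k/(2k+1)}$.
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_{\tilde\alpha}$. By Proposition~\ref{gauss}(ii),
$\omega_{\tilde\alpha}=(1+o(1))\omega$, so $j_0\to\infty$ and $j_0=o(\omega)$.
Thus $1-\lambda_j\le(1+o(1))((j-1)/\omega)^k$ uniformly in $j$. By \eqref{ell},
\[
\sum_j(1-\lambda_j)^2\theta_j^2\le(1+o(1))\,r\Big(\frac d{\pi\omega}\Big)^{2k}.
\]
Since $v_{2i}+v_{2i+1}=2v_1$ and $\lambda_j$ is nonincreasing,
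\[
\sum_j\lambda_j^2v_j\le v_1\Big(1+2\sum_i\lambda_{2i}^2\Big)
=(1+o(1))\frac{J(S)\,\omega}{d\,T}\int_0^1(1-u^k)^2\dd u.
\]
Add the two bounds, and use \eqref{id1}, \eqref{id2} and
$u^k(1-u^k)+(1-u^k)^2=1-u^k$.
\end{proof}

\subsection{Unknown smoothness}

\begin{theorem}\label{oracle}
On $G$,
\[
\E_0\Err(\lambda_{\hat\alpha})\le(1+C\rho)\min_{\alpha\in\cA}R(\lambda_\alpha)
+\frac{C\ln^4T}T.
\]
\end{theorem}

\begin{proof}
Define
\begin{align*}
U_1(\lambda)&=\sum_j\lambda_j^2(\zeta_j^2-v_j)
-2\sum_j\lambda_j(1-\lambda_j)\theta_j\zeta_j,\\
U_2(\lambda)&=-2\sum_j\lambda_j(\zeta_j^2-v_j)
+2\sum_j(1-\lambda_j)\theta_j\zeta_j.
\end{align*}
The function $K'=K+|\theta|^2+2\theta\cdot\zeta$ has the same minimisers as $K$.
Expanding the squares gives $\Err=R+U_1$ and
\begin{equation}\label{expand}
K'=R+U_1+U_2+\rho\,d\,v_1|\lambda|^2
+\sum_j(\lambda_j^2-2\lambda_j)(\hat\theta_j^2-X_j^2).
\end{equation}
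By Proposition~\ref{gauss}(ii), $|\lambda|^2/T\le CR$, so the penalty term is at
most $C\rho R$. The last sum is at most $|\delta|(2|X|+|\delta|)\le
C(1+|\zeta|)/T$ in absolute value.

Let $\Sigma$ be the conditional covariance of $\zeta$. For a diagonal matrix $D$
and a vector $e$, the conditional variance of $\zeta\cdot D\zeta+e\cdot\zeta$ is
\[
2\tr(D\Sigma D\Sigma)+e\cdot\Sigma e\le C\big(T^{-2}\tr D^2+T^{-1}|e|^2\big).
\]
Hence $\E_0(U_1^2+U_2^2)\le CR/T$. As $\cA$ has at most $\ln^3T$ elements, the
variable
\[
Z=\frac{1+|\zeta|}T+\frac1\rho\sum_{\alpha\in\cA}
\frac{\big(|U_1(\lambda_\alpha)|+|U_2(\lambda_\alpha)|\big)^2}{R(\lambda_\alpha)}
\]
satisfies $\E_0Z\le C\ln^4T/T$. At every $\lambda_\alpha$ we have
$|U_1|+|U_2|\le\sqrt{\rho RZ}\le\rho R+Z$, and so, by \eqref{expand},
\[
\Err\le(1+\rho)R+Z,\qquad|K'-R|\le C(\rho R+Z).
\]
Since $\hat\alpha$ minimises $K'$, it follows that
$\Err(\lambda_{\hat\alpha})\le(1+C\rho)\min_\alpha R(\lambda_\alpha)+CZ$.
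Now apply $\E_0$.
\end{proof}

Theorem~\ref{thU} follows from Proposition~\ref{gauss}(iii) and
Theorems~\ref{known} and~\ref{oracle}, because $\gamma(S)\ge c$ and
$\ln^4T/T=o(T^{-2k/(2k+1)})$.\qed

\section{Lower bound}\label{lower}

We turn to Theorem~\ref{thL}. Let $O=(a,b)$ if $\cW=V^k_r$, and let $O$ be the
set of free points if $\cW=W^k_r$. In the second case $k\ge2$, so the members of
$\cW$ are $\cC^1$ on $[a,b]$. In both cases $O$ is open and has full measure in
$(a,b)$. Fix a nonzero $\chi\in\cC^\infty_c(O)$ such that
\[
\chi^2q_{S_0}<1,\qquad\text{and put}\qquad\mu=\|\chi\|^2/J(S_0).
\]
The number $\mu<1$ can be made arbitrarily close to $1$, so it suffices to bound
the left side of \eqref{LB} below by $\mu^2$. Fix $\mu r<r_1<r_2<r$. In this
section constants may depend on these choices.

\begin{lemma}\label{room}
There are $S_1\in\cW$, $M\ge1$ and $c>0$ with the following property. If $f$ is
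smooth, $\supp f\subset\supp\chi$ and
\[
Q(f):=\|f^{(k)}\|^2+M\sum_{i<k}\|f^{(i)}\|^2\le r_2,
\]
then $S=S_1+f$ satisfies $S\in\cW$, $\ \chi^2q_S\le1-c$ and
$\gamma(S)\le\gamma(S_0)/\mu$.
\end{lemma}

\begin{proof}
For $i<k$ we have
$\sup|f^{(i)}|^2\le2\|f^{(i)}\|\,\|f^{(i+1)}\|\le2r/\sqrt M$.

If $\cW=V^k_r$, take $S_1=S_0$; then $S\in\cW$. If $\cW=W^k_r$, compactness gives
finitely many members of $\cW$ whose average $\bar S$ satisfies \eqref{sigma}
strictly on $\supp\chi$. The same is true of $S_1=S_0+t(\bar S-S_0)$, where we
take $t>0$ with $t\sqrt r+\sqrt{r_2}\le\sqrt r$. Then $S-S_0\in B^k_r$. For large
$M$, both $f$ and $\dot f$ are uniformly small, so $S\in\Sigma_L$.

By \eqref{drift} and dominated convergence, $q_S\to q_{S_0}$ uniformly on
$[a,b]$ when $S\to S_0$ locally uniformly within $V^k_r$. So the last two
assertions hold if we choose first $t$ small and then $M$ large.
\end{proof}

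\noindent\emph{The parametric family.} Let $\omega=\omega(S_0)$, and let $j$ run
over $1\le j<\omega$. For $z=(z_j)$, put
\[
S_z=S_1+f_z,\qquad f_z=\chi\sum_js_jz_j\phi_j,\qquad
s_j^2=\frac{(\omega/j)^k-1}T.
\]
Then $Q(f_z)=z\cdot\Lambda z$, where $\Lambda$ is positive definite because the
$\chi\phi_j$ are linearly independent. Leibniz's rule gives
$Q(\chi g)\le C\sum_{i\le k}\|g^{(i)}\|^2$. Hence
\begin{equation}\label{op}
\|\Lambda\|_{\rm op}\le C\max_jj^{2k}s_j^2\le C\omega^{2k}/T\to0.
\end{equation}
By Leibniz's rule and the Riemann--Lebesgue lemma, as $j\to\infty$,
\begin{equation}\label{RL}
\|\chi\phi_j\|^2\to\frac{\mu J(S_0)}d,\qquad
Q(\chi\phi_j)\sim\Big(\frac{\pi j}d\Big)^{2k}\frac{\mu J(S_0)}d.
\end{equation}
Passing from a Riemann sum to an integral and using \eqref{id1}, we get
\begin{equation}\label{trace}
\tr\Lambda=\sum_js_j^2Q(\chi\phi_j)\sim
\mu\Big(\frac{\pi\omega}d\Big)^{2k}\frac{J(S_0)\,\omega}{d\,T}
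\int_0^1u^k(1-u^k)\dd u=\mu r.
\end{equation}

\medskip\noindent\emph{The prior.} Fix a smooth $\kappa_0:\bbr\to[0,1]$ equal to
$1$ on $(-\infty,r_1]$ and to $0$ on $[r_2,\infty)$. Put
$\kappa(z)=\kappa_0(z\cdot\Lambda z)$, and let $\varphi$ be the standard Gaussian
density in $z$. Our prior density is $\Psi^2$, where
\[
\Psi=\kappa\sqrt{\varphi/p_T},\qquad p_T=\int\kappa^2\varphi\dd z.
\]
Its support is compact, and Lemma~\ref{room} applies to $S_z$ for every $z$ in
it.

Under $\varphi$, the form $z\cdot\Lambda z$ has mean $\tr\Lambda\to\mu r<r_1$ and
variance $2\tr\Lambda^2\le2\|\Lambda\|_{\rm op}\tr\Lambda\to0$, by \eqref{op} and
\eqref{trace}. Thus $p_T\to1$. On the support of $\kappa$ we have
$|\Lambda z|^2\le r\|\Lambda\|_{\rm op}$, so $\sup|\nabla\kappa|\to0$. By
Minkowski's inequality, for every vector $u$,
\begin{equation}\label{prior}
4\int(\partial_u\Psi)^2\dd z
=\frac1{p_T}\int(2\partial_u\kappa-\kappa\,u\cdot z)^2\varphi\dd z\le\nu_T|u|^2,
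\end{equation}
where $\nu_T=(1+2\sup|\nabla\kappa|)^2/p_T$ is at least $1$ and tends to $1$.

\medskip\noindent\emph{The Bayes risk.} Let $\tilde\E$ denote expectation over
the prior and the path. By \eqref{occ2} and Lemma~\ref{room}, for large $T$ and
all $u$,
\begin{equation}\label{info}
\tilde\E\int_0^Tf_u^2(y_t)\dd t
\le\big((1-c)T+C\ln T\big)\Big\|\sum_js_ju_j\phi_j\Big\|^2
\le T\sum_js_j^2u_j^2.
\end{equation}
Fix $x\in[a,b]$. Apply the van Trees inequality (Lemma~\ref{vT}) in the direction
$u_j=s_j\phi_j(x)/(1+Ts_j^2)$. With \eqref{prior} and \eqref{info}, it gives
\[
\tilde\E\big(\hat S_T(x)-S_z(x)\big)^2
\ge\frac{f_u^2(x)}{\nu_T\sum_j(1+Ts_j^2)u_j^2}
=\frac{\chi^2(x)}{\nu_TT}\sum_j\big(1-(j/\omega)^k\big)\phi_j^2(x).
\]
Integrate in $x$, and use $\gamma(S_z)\le\gamma(S_0)/\mu$, \eqref{RL} and
\eqref{id2}. For every estimator,
\[
\sup_{S\in\cW}\frac{\cR(\hat S_T,S)}{\gamma(S)}
\ge\frac{\mu}{\gamma(S_0)\nu_TT}\sum_j\big(1-(j/\omega)^k\big)\|\chi\phi_j\|^2
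=(\mu^2+o(1))\,T^{-\frac{2k}{2k+1}}.
\]
This proves Theorem~\ref{thL}.\qed

\appendix
\section{Appendix}

\subsection{Occupation times}

\begin{lemma}\label{occ}
Let $S\in V^k_r$, let $\psi$ be a bounded probability density supported in
$[-x_*,x_*]$, and let $m=\int\psi q_S$. For $0\le s<t$ and $0<\eta\le1$, with
constants independent of $\psi$,
\begin{gather}
\P_S\Big(\Big|\frac1{t-s}\int_s^t\psi(y_u)\dd u-m\Big|>\eta\Big)
\le C(1+t)e^{-c\eta^2(t-s)},\label{occ1}\\
\E_S\int_0^T\psi(y_u)\dd u\le\int\psi\,(Tq_S+C\ln T)\dd x.\label{occ2}
\end{gather}
By homogeneity, \eqref{occ2} does not require $\int\psi=1$.
\end{lemma}

\begin{proof}
Put $q=q_S$ and $g(x)=\frac2{q(x)}\int_{-\infty}^x(\psi-m)q$. Then $g$ is locally
Lipschitz and $\dot g/2+Sg=\psi-m$ almost everywhere. On $[-x_*,x_*]$ we have
$|g|\le2m/q\le C$ by \eqref{dens}. For $x\ge x_*$, \eqref{drift} gives
$0\le g(x)=2m\int_x^\infty q/q(x)\le m$. The case $x\le-x_*$ is symmetric. So
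$|g|\le C$ on $\bbr$.

It\^o's formula holds for functions with a locally Lipschitz derivative
\cite[Ch.~VI, \S1]{RY}. For a primitive of $g$ it reads
\begin{equation}\label{ito}
\int_s^t(\psi(y_u)-m)\dd u=\int_{y_s}^{y_t}g\dd x-\int_s^tg(y_u)\dd w_u.
\end{equation}
The first term on the right is at most $C(|y_s|+|y_t|)$ in absolute value. By
\eqref{drift}, $\frac12\cosh x+S(x)\sinh x\le C$ on $\bbr$. It\^o's formula and
Fatou's lemma therefore give $\E_Se^{|y_t|}\le2\E_S\cosh y_t\le C(1+t)$.

The second term is a martingale with bracket at most $C(t-s)$. By the exponential
martingale inequality, its modulus exceeds $\eta(t-s)/2$ with probability at most
$2e^{-c\eta^2(t-s)}$. Markov's inequality for the first term completes the proof
of \eqref{occ1}. For \eqref{occ2}, take expectations in \eqref{ito} and note that
$\E_S|y_T|\le C\ln T$ by Jensen's inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{gauss}}\label{Agauss}

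\emph{The event $G$.} Let $m_l=(2h)^{-1}\int_{I_l}q_S$ and
$G=\{\max_l|\hat q_l-m_l|\le\epsilon_T^2/4\}$. On $G$ we have
$\hat q_l\ge\epsilon_T$ for large $T$, and so
\[
m_l-\tfrac34\epsilon_T^2\le\frac{H_l}{2h(T-t_0)}\le m_l-\tfrac14\epsilon_T^2.
\]
Thus on $G^c\cup\Gamma^c$, for some $l$, the average of $\one_{I_l}(y_s)/(2h)$
over $[0,t_0]$ or over $[t_0,T]$ differs from $m_l$ by more than
$\epsilon_T^2/4$. By \eqref{occ1}, $\mathbf{H}_1)$ and $\mathbf{H}_2)$,
\[
\P_S(G^c\cup\Gamma^c)\le CnTe^{-c\epsilon_T^4t_0}
\le CT^2e^{-c\sqrt{t_0}}\le CT^{-2}.
\]
By $\mathbf{H}_3)$, $t_0=o(T)$, so $2h(T-t_0)\to d$. With \eqref{dens} we obtain,
uniformly in $l$,
\begin{equation}\label{Hl}
H_l=(1+o(1))\,d\,q_S(x_l)\ \text{ on }G,\qquad
H_l\ge c\epsilon_T\ge c/T\ \text{ everywhere}.
\end{equation}

\medskip\noindent\emph{The Gaussian part.} Letting $t\to\infty$ in \eqref{occ1}
shows that $\tau_l<\infty$ almost surely. Write $Y_l=S(x_l)+B_l+H_l^{-1/2}\xi_l$,
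where
\[
\xi_l=H_l^{-1/2}\int_{t_0}^{\tau_l}\one_{I_l}(y_s)\dd w_s
\]
and $B_l$ is an average of values of $S-S(x_l)$ on $I_l$. The cells $I_l$ meet
only at their endpoints, where the process spends zero time. So for
$u\in\bbr^n$, the variable $u\cdot\xi$ is the terminal value of a continuous
martingale $N$, started at time $t_0$, with $\langle N\rangle_\infty=|u|^2$. The
martingale $\exp(\mathrm{i}N+\langle N\rangle/2)$ is bounded, whence
$\E_0e^{\mathrm{i}u\cdot\xi}=e^{-|u|^2/2}$. Put
\[
\zeta_j=\frac dn\sum_lH_l^{-1/2}\xi_l\,\phi_j(x_l).
\]
This gives (i). The matrix $(\sqrt{d/n}\,\phi_j(x_l))$ is orthogonal, so the
conditional covariance of $\zeta$ has eigenvalues $d/(nH_l)$. Their mean is
$v_1$. Now (ii) follows from \eqref{Hl} and \eqref{dens}.

\medskip\noindent\emph{The remainder.} For an absolutely continuous $g$, let
$\bar g$ be the step function equal to $g(x_l)$ on $(x_l-2h,x_l]$. The
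Cauchy--Schwarz inequality gives
\begin{equation}\label{step}
\|\bar g-g\|\le2h\|\dot g\|,\qquad\text{so}\qquad
\|g\|_n=\|\bar g\|\le\|g\|+2h\|\dot g\|.
\end{equation}
The tail $\varrho=\sum_{j>n}\theta_j\phi_j$ satisfies $\|\varrho\|\le C/T$ by
\eqref{ell}, and $\|\dot\varrho\|^2\le r$. Hence $\|\varrho\|_n\le C/T$. Also
$B_l^2\le h\int_{I_l}\dot S^2$, so $\|B\|_n\le C/T$ by \eqref{drift}. The vector
$\delta=\hat\theta-\theta-\zeta$ consists of the discrete Fourier coefficients of
$B+\varrho$. Therefore $|\delta|=\|B+\varrho\|_n\le C/T$.

\medskip\noindent\emph{The loss.} On $\Gamma$, the bounds on $\delta$ and
$\varrho$ give
\begin{equation}\label{loss}
\|\hat S_\alpha-S\|\le\Err(\lambda_\alpha)^{1/2}+C/T.
\end{equation}
Off $\Gamma$ the loss is at most $C$. Since $\Err^{1/2}\le\sqrt r+|\zeta|$,
\[
\|\hat S_\alpha-S\|^2\le\Err(\lambda_\alpha)\one_G
+C(1+|\zeta|^2)\big(T^{-1}\one_G+\one_{G^c}\big)+C\one_{\Gamma^c}.
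\]
By \eqref{Hl}, $\E_0|\zeta|^2$ is at most $C$ on $G$ and at most $CT$ everywhere.
Taking expectations proves (iii).\qed

\begin{remark}
Section 4.2 of \cite{GP2} replaces the estimator by the step function with the
same values on the grid. Inequality \eqref{loss} also holds in the norm
$\|\cdot\|_n$, and $\|\bar S-S\|\le C/T$ by \eqref{step}. So (iii), and hence
Theorem~\ref{thU}, hold for that version as well.
\end{remark}

\subsection{The van Trees inequality}

The following is the inequality of \cite{GL}, taken in one direction.

\begin{lemma}\label{vT}
Let $S_z=S_1+f_z$, where $S_1$ is Lipschitz and $z\mapsto f_z$ is a linear map
from $\bbr^m$ to the bounded Lipschitz functions. Let $z$ have density $\Psi^2$
with $\Psi\in\cC^1_c(\bbr^m)$. Then for any estimator, any $x$ and any $u\ne0$,
\[
\tilde\E\big(\hat S_T(x)-S_z(x)\big)^2\ge
\frac{f_u^2(x)}{\tilde\E\int_0^Tf_u^2(y_t)\dd t+4\int(\partial_u\Psi)^2\dd z}.
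\]
\end{lemma}

\begin{proof}
Assume that the left side is finite. By Girsanov's theorem, the law of the
observations under $S_z$ has the density
\[
p_z=\exp\Big\{\int_0^Tf_z(y_t)\big(\mathrm{d}y_t-S_1(y_t)\dd t\big)
-\frac12\int_0^Tf_z^2(y_t)\dd t\Big\}
\]
with respect to their law under $S_1$. The exponent is a quadratic polynomial in
$z$. Integration by parts gives
\[
\int\big(\hat S_T(x)-S_z(x)\big)\,\partial_u(p_z\Psi^2)\dd z
=f_u(x)\int p_z\Psi^2\dd z.
\]
Taking $\E_{S_1}$, we get $\tilde\E[(\hat S_T(x)-S_z(x))\,\ell]=f_u(x)$, where
\[
\ell=\partial_u\ln(p_z\Psi^2)=\int_0^Tf_u(y_t)\dd w_t+2\,\partial_u\Psi/\Psi.
\]
Given $z$, the stochastic integral is centred. So $\tilde\E\ell^2$ is at most the
stated denominator, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{nec}}

We show that projecting $\hat S_{\tilde\alpha}$ onto the class improves the
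constant.

First, there is a set $F\subset(a,b)$ of positive measure such that
$|f^{(k)}|\le2L$ almost everywhere on $F$, for each $f=S-S_0$ with $S\in W^k_r$.
If $k=1$, take $F=(a,b)$. If $k\ge2$, take the points of
$(a,b)\setminus\{\pm L\}$ that are not free. At such a point, $(S+S_0)/2$ attains
one of the bounds in \eqref{sigma}. Then $S$ and $S_0$ both attain it, so $f=0$
or $\dot f=0$ there. A derivative vanishes at all but countably many zeros of the
function. Hence $f^{(k)}=0$ almost everywhere on $F$.

View $[a,b]$ as a circle. Let $\eta=T^{-1/(2k+1)}$, and let $Dg$ be $\eta^{-k}$
times the $k$-th forward difference of $g$ with step $\eta$. Then $Df(x)$ is a
weighted average of $f^{(k)}(x+s)$ over $0\le s\le k\eta$. By the inequalities of
Jensen and Cauchy--Schwarz, uniformly in $f\in W^k_r-S_0$,
\begin{equation}\label{flat}
\int_F(|Df|-2L)_+\dd x\le
\sqrt r\sup_{0\le s\le k\eta}\mes\big((F+s)\setminus F\big)^{1/2}=o(1).
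\end{equation}

Now let $\lambda=\lambda_{\tilde\alpha}$ and $g=\sum_j\lambda_jX_j\phi_j$. On
$G$, for $1\le i\le c/\eta$, we have $\lambda_{2i}\ge\lambda_{2i+1}\ge1/2$ and
\[
(D\phi_{2i})^2+(D\phi_{2i+1})^2
=\frac2d\Big(\frac{2\sin(\pi i\eta/d)}\eta\Big)^{2k}\ge c\,i^{2k}.
\]
By Proposition~\ref{gauss}, on $G$ each $Dg(x)$ is therefore conditionally
Gaussian with variance at least $c\,\eta^{-2k-1}/T=c$. Whatever its mean,
$\E_0(|Dg(x)|-2L)_+\ge c$. Since $\int_F|Dg-Df|\le C\eta^{-k}\|g-f\|$, comparison
with \eqref{flat} gives
\[
\E_0\dist(S_0+g,W^k_r)\ge c\,\eta^k\qquad\text{on }G.
\]
The bounds on $\delta$ and $\P_S(\Gamma^c)$ give
$\E_S\|\hat S_{\tilde\alpha}-S_0-g\|\one_G\le C/T=o(\eta^k)$. Consequently
$\E_S\dist^2(\hat S_{\tilde\alpha},W^k_r)\ge c\,\eta^{2k}$.

Let $\check S$ be the projection of $\hat S_{\tilde\alpha}$ onto the closure of
the convex set $W^k_r$ in $\cL_2[a,b]$. For $S\in W^k_r$,
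\[
\|\check S-S\|^2\le\|\hat S_{\tilde\alpha}-S\|^2
-\dist^2(\hat S_{\tilde\alpha},W^k_r).
\]
By Theorem~\ref{known} and Proposition~\ref{gauss}(iii), we conclude that
$\cR(\check S,S)\le(1-c)\gamma(S)T^{-2k/(2k+1)}$ for all $S\in W^k_r$ and all
large $T$.\qed

\end{document}
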